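\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Lb}{\mathbb L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\pp}{\boldsymbol p}
\newcommand{\wH}{\widehat H}
\newcommand{\wD}{\widehat D}
\newcommand{\wt}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}

\title{Minimax rates for sparse minimum Redundancy Maximum Relevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse minimum Redundancy Maximum Relevance (SmRMR) method selects features by estimating an $s$-sparse vector of $p$ non-negative weights from $n$ observations. Naylor, Poignard, Climente-Gonz\'alez and Yamada obtained the error rate $\sqrt{ps^2\log(p)/n}$ when $p^2s\log(p)=o(n)$. For the Hilbert-Schmidt Independence Criterion (HSIC), and under their eigenvalue condition, we show that the minimax rate is
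\[
\min\Big\{1,\ \frac{s^{1/4}}{\sqrt n}+\frac{\sqrt s\,\log(ep/s)}{n}\Big\}
\]
for all $n$, $p$ and $s$. This is faster than the rate $\sqrt{s\log(ep/s)/n}$ of sparse regression, and it allows nearly $n^2$ active features. A polynomial-time procedure attains it throughout. When $s\log(ep)=o(n)$, so does SmRMR with U-statistics and the LASSO, SCAD or MCP penalty, whereas the original V-statistic version is rate-optimal if and only if $s=O(n^{2/3})$. We also prove exact support recovery, and the rate $\sqrt{s/n}+s\log(ep/s)/n$ for the Projection Correlation.
\end{abstract}

\section{Introduction}

Penalization is the usual way to estimate a vector with $s$ non-zero entries out of $p$ from $n$ observations, the best known penalties being the LASSO \cite{tib}, SCAD \cite{fanli} and MCP \cite{zhang}. In linear regression the optimal Euclidean error is of order $\sqrt{s\log(ep/s)/n}$, see \cite{rwy,blt}. An error of order $\sqrt{s/n}$ remains even if the support is known.

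When no regression model is available, features can be selected through a measure of dependence. The minimum Redundancy Maximum Relevance (mRMR) principle of \cite{peng} favours features that depend strongly on the target and weakly on each other. Its continuous relaxation is a quadratic program over non-negative weights. With the HSIC of \cite{gretton}, this program underlies kernel alignment \cite{cortes} and the HSIC-LASSO \cite{yamada}. An asymptotic oracle property for penalized HSIC regression was proved in \cite{py}, and post-selection inference was developed in \cite{freidling}.

The work closest to ours is that of Naylor, Poignard, Climente-Gonz\'alez and Yamada \cite{naylor}. They introduced SmRMR, which combines the relaxation with any of the three penalties, and with either the normalized HSIC or the Projection Correlation (PC) of \cite{zhu}. Their main result, Theorem 3.5, provides a local minimizer such that
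\begin{equation}\label{old}
\|\wt-\theta_0\|_2=O_p\Big(\sqrt{ps^2\log(p)/n}\Big)\qquad\text{when}\qquad p^2s\log(p)=o(n),
\end{equation}
where $\theta_0$ is the vector of population weights. Their Theorem 3.6 shows that SCAD and MCP identify the zero entries. The method is meant for $p\gg n$, but (\ref{old}) requires $p\ll\sqrt n$, and we know of no lower bound for the problem.

Several neighbouring questions have been answered. A single HSIC value has minimax rate $n^{-1/2}$ \cite{ks}. For the kernel Stein discrepancy, \cite{gogo} found that the diagonal terms of a V-statistic can make it suboptimal. Penalized regression on many similarity matrices is analysed in \cite{gao}, under a linear model for a covariance matrix. In compressed sensing, \cite{fj} showed that combinations of nearly $n^2$ centred rank-one $n\times n$ matrices can be recovered, when these matrices are independent. In SmRMR the features are dependent, and no model links them to the target.

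In this paper, we determine how accurately $\theta_0$ can be estimated. Our contributions are the following.
\begin{itemize}
\item For both measures and all three penalties, we weaken the condition in (\ref{old}) to $s\log(ep)=o(n)$ and obtain rates that depend on $p$ only logarithmically (Theorem \ref{thm:rate}). We also obtain exact support recovery (Theorem \ref{thm:support}).
\item For HSIC, we prove matching upper and lower bounds for all $(n,p,s)$, with no logarithmic gap (Theorem \ref{thm:minimax}).
\item We identify the worst-case cost of using V-statistics, which is an additive term $s/n$ (Proposition \ref{prop:bias}).
\end{itemize}
The regression rate can be beaten because an HSIC estimator is degenerate under independence, so that its variance is small under weak dependence. We show that the eigenvalue condition of \cite{naylor} forces most coordinates of the gradient of the loss to be nearly degenerate: their first-order standard deviations have an $\ell_4$ norm of order $n^{-1/2}$, whatever the dimension.

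Section \ref{sec:frame} recalls the procedure. Section \ref{sec:asym} gives its error bounds, and Section \ref{sec:minimax} treats optimality. Appendix \ref{app:prelim} contains the moment inequalities and Appendix \ref{app:proofs} the proofs of the main results.

\medskip\noindent\textbf{\emph{Notations.}} We write $\|v\|_q$ for the $\ell_q$ norm of a vector, $v_A$ for its restriction to a set $A$, and $|v|$, $v_+$ for its entrywise absolute value and positive part. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For a random variable, $|\xi|_q=(\Eb|\xi|^q)^{1/q}$. We set $(n)_k=n!/(n-k)!$ and $\ell=\log(ep/s)$. The positive constants $c,C$ may change from line to line, and numbered constants do not. All of them depend only on $\underline\mu,\overline\mu,h$ of Section \ref{sec:asym} and on the shape parameter $a$ of the penalty.

\section{Framework}\label{sec:frame}

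The target is $Y=X_0$ and the features are $X_1,\dots,X_p$, all real-valued. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X_0,\dots,X_p)$, whose law is $P$. For a function $f$ of $k$ arguments, $U_nf$ is the average of $f(Z_{i_1},\dots,Z_{i_k})$ over all tuples of distinct indices.

\subsection{Association measures}

Before normalization, both measures have the form
\[
H_{jl}=\Eb\big[\psi_j(Z_1,\dots,Z_m)\,\psi_l(Z_1,\dots,Z_m)\big],\qquad
\psi_j=\tfrac12\big\langle\phi_j(z_1)-\phi_j(z_2),\ \phi_j(z_3)-\phi_j(z_4)\big\rangle,
\]
for $0\le j,l\le p$, with maps $\phi_j$ such that $\|\phi_j(z)-\phi_j(z')\|^2\le2$. In particular $|\psi_j|\le1$. We always assume $n\ge m$.

\subsubsection{Hilbert-Schmidt Independence Criterion (HSIC)}

Here $m=4$. As in \cite{naylor}, each $X_j$ has a fixed continuous positive definite kernel $k_j$ with values in $[0,1]$. We let $\phi_j(z)$ be its feature map, evaluated at the $j$-th coordinate of $z$. Expanding the product gives $H_{jl}=\mathrm{HSIC}(X_j,X_l)$. The usual V-statistic $\wH^v_{jl}$ is the same quantity under the empirical law, that is, the average of $\psi_j\psi_l$ over all $4$-tuples.

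\subsubsection{Projection Correlation (PC)}

Here $m=5$. The marginal laws are assumed continuous, so that the angles in the definition of PC exist. We let $\phi_j(z)$ be the indicator that the $j$-th coordinate of $z$ is at most that of $z_5$. Without ties, the angle at $z_5$ between $z_i$ and $z_{i'}$ in coordinate $j$ is $A_{ii'}=\pi(\phi_j(z_i)-\phi_j(z_{i'}))^2$, whence
\[
A_{13}-A_{14}-A_{23}+A_{24}=-4\pi\psi_j .
\]
The mean product of two doubly centred arrays is one quarter of the mean product of their double differences. Hence the squared projection covariance is $4\pi^2H_{jl}$. We write its V-statistic estimator from \cite{zhu,naylor} as $4\pi^2\wH^v_{jl}$. By the same identity, $\wH^v_{jl}$ is an average over all $5$-tuples of products $\psi_j'\psi_l'$, where $|\psi'_j|\le1$, and $\psi_j'=\psi_j$ almost surely when the indices are distinct.

\medskip
For both measures, the U-statistic estimator is $\wH^u_{jl}=U_n(\psi_j\psi_l)$. For HSIC it is the unbiased estimator of \cite{song}. The matrices $H$, $\wH^u$ and $\wH^v$ are Gram matrices with entries bounded by one. A fraction at most $10/n$ of the tuples has a repeated index, so
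\begin{equation}\label{uv}
\max_{j,l}|\wH^v_{jl}-\wH^u_{jl}|\le20/n .
\end{equation}

\subsection{Penalized mRMR}

Let $\wH$ be $\wH^v$ or $\wH^u$, and let $d_j=\wH_{jj}^{1/2}$. The normalized measure and its estimator are
\[
D_{jl}=H_{jl}/\sqrt{H_{jj}H_{ll}},\qquad \wD_{jl}=\wH_{jl}/(d_jd_l).
\]
The $d_j$ are positive on all the events considered below. The subscript $XX$ denotes the block $1\le j,l\le p$ of a matrix, and $XY$ the column $l=0$, $1\le j\le p$. The SmRMR problem is to minimize over $\Rb^p_+$
\begin{equation}\label{crit}
F(\theta)=\Lb_n(\theta)+\sum_{j=1}^p\pp(\lambda,\theta_j),\qquad
\Lb_n(\theta)=\tfrac12\theta^\top\wD_{XX}\theta-\theta^\top\wD_{XY}.
\end{equation}
The procedure of \cite{naylor} corresponds to $\wH=\wH^v$. The loss $\Lb_n$ is convex in both versions.

The penalty vanishes at $0$. Its derivative in $x$ is $\lambda$ for the LASSO, $\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>2$ for SCAD, and $(\lambda-x/a)_+$ with $a>0$ for MCP. All three are non-decreasing and $\lambda$-Lipschitz, and
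\begin{equation}\label{pen}
\pp(\lambda,x)\ge\lambda x/2\quad\text{for }0\le x\le\alpha\lambda,
\end{equation}
with $\alpha=a$ for MCP and $\alpha=1$ otherwise. SCAD and MCP are constant on $[a\lambda,\infty)$.

\section{Asymptotic properties}\label{sec:asym}

The bounds of this section are stated for finite samples, so $p$, $s$ and $P$ may vary freely with $n$.

\begin{assumption}\label{as:eig}
The eigenvalues of $D_{XX}$ lie in $[\underline\mu,\overline\mu]$, where $0<\underline\mu<1<\overline\mu<\infty$.
\end{assumption}

\begin{assumption}\label{as:sparse}
The minimizer $\theta_0$ of $\frac12\theta^\top D_{XX}\theta-\theta^\top D_{XY}$ over $\Rb^p_+$ has a support $\Sc$ with at most $s$ elements, where $1\le s\le p$.
\end{assumption}

\begin{assumption}\label{as:norm}
There is $h\in(0,1]$ such that $H_{jj}\ge h$ for $0\le j\le p$.
\end{assumption}

Assumption \ref{as:eig} is Assumption 3.2 of \cite{naylor}. Assumption \ref{as:sparse} is their sparsity condition. They also require $D_{XX}\theta_0=D_{XY}$, which we do not, so the non-negativity constraints may bind. Assumption \ref{as:norm} holds automatically for PC, where $H_{jj}=1/30$. For HSIC it is the uniform version of their condition $H_{jj}>0$, and it is implicit in their use of a single deviation constant for all pairs of variables.

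We define
\[
\rho_n=\frac{s^{1/4}}{\sqrt n}+\frac{\sqrt s\,\ell}{n},\qquad
r_n=\begin{cases}
\rho_n&\text{for HSIC with U-statistics},\\
\rho_n+s/n&\text{for HSIC with V-statistics},\\
\sqrt{s/n}+s\ell/n&\text{for PC, in either version}.
\end{cases}
\]
We write $r_n^\circ$ for $r_n$ with $\ell$ replaced by $1$. It does not depend on $p$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:eig}--\ref{as:norm} hold, and let the penalty be the LASSO, SCAD or MCP. There are constants $c_0,C_0,C$ with the following property. If $t\ge1$, $t^3s\log(ep)\le c_0n$ and $\lambda\ge C_0r_n/\sqrt s$, then with probability at least $1-C/t^2$ problem (\ref{crit}) has a local minimizer $\wt$ such that
\[
\|\wt-\theta_0\|_2\le Ct\sqrt s\,\lambda .
\]
On the same event, this bound holds for every global minimizer in the LASSO case, and for every global minimizer with at most $c_0n/(t\log(ep))$ non-zero entries in the other cases. In particular, if $s\log(ep)=o(n)$ and $\lambda=C_0r_n/\sqrt s$, then $\|\wt-\theta_0\|_2=O_p(r_n)$.
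\end{theorem}

Under the condition in (\ref{old}), $r_n=O(\sqrt{s/n})$ in all cases. The bound (\ref{old}) is thus improved by a factor of order at least $\sqrt{ps\log(p)}$, for the same criterion. Moreover, $p$ may now be nearly exponential in $n$.

For HSIC with U-statistics, $\lambda$ is of order $s^{-1/4}n^{-1/2}+\ell/n$. This is below the customary $\sqrt{\log(p)/n}$, and it need not dominate every coordinate of the noise. We control instead the excess of the noise over the penalty level, as was done for linear regression in \cite{sz,blt}. If $s$ is unknown, $\lambda=C(n^{-1/2}+\log(ep)/n)$ is admissible for both HSIC versions, and gives the rate $\sqrt{s/n}+\sqrt s\log(ep)/n$.

We turn to the support. The oracle estimator $\wt^{\,\rm or}$ is the minimizer of $\Lb_n$ over the vectors of $\Rb^p$ that vanish outside $\Sc$.

\begin{theorem}\label{thm:support}
Let Assumptions \ref{as:eig}--\ref{as:norm} hold, and let the penalty be SCAD or MCP. There are constants $c_0,C_0,C$ with the following property. Suppose that $t\ge1$, $t^3s\log(ep)\le c_0n$, $\lambda\ge C_0tr_n$ and $\theta_{0j}\ge(a+1)\lambda$ for all $j\in\Sc$. Then, with probability at least $1-C/t^2$, the vector $\wt^{\,\rm or}$ is unique, is a strict local minimizer of (\ref{crit}), has support exactly $\Sc$, and satisfies $\|\wt^{\,\rm or}-\theta_0\|_2\le Ctr_n^\circ$.
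\end{theorem}

In comparison, Theorem 3.6 of \cite{naylor} needs $\lambda\gg\sqrt{ps^2\log(p)/n}$, $\min_{j\in\Sc}\theta_{0j}\gg\lambda$ and the dimension condition in (\ref{old}). The deterministic parts of our two proofs follow known patterns, namely restricted strong convexity \cite{lw} and the oracle argument of \cite{fxz}. The rates come from Lemmas \ref{lem:score} and \ref{lem:thr}.

\section{Minimax optimality}\label{sec:minimax}

In this section the measure is HSIC, the kernels are fixed, and $\mathcal P$ is the set of laws satisfying Assumptions \ref{as:eig}--\ref{as:norm}.

The rate $\rho_n$ can tend to zero when $s\gg n$, a range that Theorem \ref{thm:rate} does not reach. To cover it, we take proximal gradient steps for the unnormalized LASSO criterion, each on a fresh batch of observations. The batches grow geometrically, a device from stochastic optimization \cite{fs}. Let $\eta=1/\overline\mu$, $\omega=(1-h\underline\mu/\overline\mu)^{1/2}$ and
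\[
\Cc=\big\{u\in\Rb^p_+:\ \|u\|_2\le h^{-1/2},\ \|u\|_1\le(s/h)^{1/2}\big\}.
\]
Let $\Pi$ be the Euclidean projection onto $\Cc$, and let $C_1$ be the constant of Lemma \ref{lem:thr}. The procedure runs in polynomial time and has three steps.
\begin{itemize}
\item[(1)] Put $n_k=\lfloor(1-\omega)\omega^kn\rfloor$, and let $T$ be the first $k\ge0$ with $n_k<4\sqrt s\,\ell$. Form disjoint batches of sizes $n_0,\dots,n_{T-1}$, and let $\wH^{(k)}$ be the U-statistic estimator on batch $k$.
\item[(2)] Start from $u^{(T)}=0$. For $k=T-1,\dots,0$, put $\lambda_k=C_1\rho_{n_k}/\sqrt s$ and
\[
u^{(k)}=\Pi\Big[\Big(u^{(k+1)}-\eta\big(\wH^{(k)}_{XX}u^{(k+1)}-\wH^{(k)}_{XY}+\lambda_k\mathbf 1\big)\Big)_+\Big].
\]
\item[(3)] Using the whole sample, return $\wt^{\,\rm b}_j=u^{(0)}_j\big(\max\{\wH^u_{jj},h\}/\max\{\wH^u_{00},h\}\big)^{1/2}$.
\end{itemize}

For the lower bound, the kernels must be compatible with the value of $h$.

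\begin{assumption}\label{as:two}
For $0\le j\le p$, there are points $x_j^+,x_j^-$ such that $k_j(x_j^+,x_j^+)+k_j(x_j^-,x_j^-)-2k_j(x_j^+,x_j^-)\ge4\sqrt h$.
\end{assumption}

Gaussian and Laplace kernels of any bandwidth satisfy this whenever $h<1/4$.

\begin{theorem}\label{thm:minimax}
For all $n\ge4$ and $1\le s\le p$,
\[
\sup_{P\in\mathcal P}\Eb\|\wt^{\,\rm b}-\theta_0\|_2^2\le C\min\{1,\rho_n\}^2 .
\]
Under Assumption \ref{as:two}, every estimator $\wt$ satisfies
\[
\sup_{P\in\mathcal P}\Pb\big(\|\wt-\theta_0\|_2\ge c\min\{1,\rho_n\}\big)\ge1/7 .
\]
The lower bound remains true on the subset of $\mathcal P$ where $D_{XX}\theta_0=D_{XY}$.
\end{theorem}

Uniformly consistent estimation is therefore possible if and only if $s\log^2(ep/s)=o(n^2)$. The threshold is of the same type as in \cite{fj}, but it holds here for dependent features and an arbitrary target. It also follows that Theorem \ref{thm:rate} is optimal for HSIC with U-statistics. The last result shows that the extra term for V-statistics cannot be removed by any choice of $\lambda$.

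\begin{proposition}\label{prop:bias}
Consider (\ref{crit}) with HSIC and V-statistics. Let $P\in\mathcal P$, $t\ge1$ and $t^3s\log(ep)\le c_0n$. With probability at least $1-C/t^2$, for each of the three penalties and every $\lambda\ge0$, every local minimizer satisfies
\[
\|\wt-\theta_0\|_2\ge c\,\frac{\|\theta_0\|_1^2}{n}-Ct\,\frac{s^{1/4}}{\sqrt n}.
\]
Under Assumption \ref{as:two}, $\mathcal P$ contains a law with $\|\theta_0\|_1^2\ge cs$.
\end{proposition}

Suppose that $s\log(ep)=o(n)$. If $s=O(n^{2/3})$, then $s/n=O(\rho_n)$. If $s/n^{2/3}\to\infty$, then $\ell\le n/s=o(\sqrt s)$, so $\rho_n=o(s/n)$. In this regime, the original SmRMR with HSIC is thus rate-optimal exactly when $s=O(n^{2/3})$.

\section{Conclusion}

With HSIC, the sparse mRMR weights have minimax rate $s^{1/4}/\sqrt n+\sqrt s\log(ep/s)/n$, truncated at one. Reaching it calls for a smaller penalty than in regression and, when many features are active, for U-statistics.

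Some questions remain. We do not claim that the rate for PC is optimal. The optimal tuning uses $s$ and the constants in the assumptions, and data-dependent bandwidths are not covered. Finally, our results concern estimation and support recovery, and say nothing about the knockoff stage of \cite{naylor}.

\appendix

\section{Preliminary results}\label{app:prelim}

Assumptions \ref{as:eig}--\ref{as:norm} are in force. We first remove the normalization from the population problem. Put
\[
\vartheta_j=\theta_{0j}\sqrt{H_{00}/H_{jj}},\qquad g=H_{XX}\vartheta-H_{XY},\qquad M=1+\overline\mu .
\]
We shall also use $\Gamma_{jl}(z,z')=\frac12(\phi_j(z)-\phi_j(z'))\otimes(\phi_l(z)-\phi_l(z'))$, which has Hilbert-Schmidt norm at most one. Its mean over two independent arguments is the cross-covariance $\Sigma_{jl}$ of $\phi_j$ and $\phi_l$. For PC, both objects depend on $z_5$. We have
\begin{equation}\label{gamma}
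\psi_j\psi_l=\langle\Gamma_{jl}(z_1,z_2),\Gamma_{jl}(z_3,z_4)\rangle,\qquad H_{jl}=\Eb\|\Sigma_{jl}\|^2\ge0 .
\end{equation}

\begin{lemma}\label{lem:pop}
The eigenvalues of $H_{XX}$ lie in $[h\underline\mu,\overline\mu]$, and $\|H\|_{\rm op}\le M$. We have $\|\theta_0\|_2\le1$ and $\vartheta\in\Cc$. Moreover, $g\ge0$ entrywise and $g_{\Sc}=0$.
\end{lemma}

\begin{proof}
The first claim follows from $h\le H_{jj}\le1$. Since $H$ is positive semidefinite, $\|H\|_{\rm op}\le H_{00}+\|H_{XX}\|_{\rm op}$. Optimality of $\theta_0$ along its ray and the Cauchy-Schwarz inequality give
\[
\theta_0^\top D_{XX}\theta_0=\theta_0^\top D_{XY}\le(\theta_0^\top D_{XX}\theta_0)^{1/2}.
\]
As $D$ has non-negative entries and unit diagonal, $\|\theta_0\|_2^2\le\theta_0^\top D_{XX}\theta_0\le1$. Together with sparsity, this gives $\vartheta\in\Cc$. By a diagonal change of variables, $\vartheta$ minimizes $\frac12u^\top H_{XX}u-u^\top H_{XY}$ over $\Rb_+^p$. The claims on $g$ are the first-order conditions of this problem.
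\end{proof}

We use three classical inequalities.
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality, in moment form.} If $\Eb f(Z)=0$, $|f|\le B$ and $q\ge2$, then $|n^{-1}\sum_if(Z_i)|_q\le C(\sqrt{q\,\Eb f^2/n}+qB/n)$.
\item[(F2)] \emph{Decoupling} \cite[Theorem 3.1.1]{dlpg}. Let $f$ be a bounded symmetric function of $k$ arguments. Define $U_n^*f$ like $U_nf$, but with the $r$-th argument taken from the $r$-th of $k$ independent copies of the sample. For $q\ge1$, the norms $|U_nf|_q$ and $|U_n^*f|_q$ agree up to a factor depending only on $k$.
\item[(F3)] \emph{Bonami's inequality} \cite[Section 3.2]{dlpg}. A homogeneous multilinear polynomial $\xi$ of degree $k$ in independent Rademacher variables satisfies $|\xi|_q\le q^{k/2}|\xi|_2$ for $q\ge2$.
\end{itemize}
For a bounded function $f$ of $m$ arguments, put $f^{[1]}(z)=\sum_{r=1}^m(\Eb[f\mid Z_r=z]-\Eb f)$, and define $R_nf$ by
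\begin{equation}\label{hoef}
U_nf-\Eb f=\frac1n\sum_{i=1}^nf^{[1]}(Z_i)+R_nf .
\end{equation}
The standard randomization argument bounds this remainder in terms of the empirical second moment of $f$.

\begin{lemma}\label{lem:rem}
For $2\le q\le n$, we have $|R_nf|_q\le C\,(q/n)\,|U_n(f^2)|_{q/2}^{1/2}$.
\end{lemma}

\begin{proof}
Symmetrizing $f$ leaves $R_nf$ unchanged and does not increase $U_n(f^2)$, so we take $f$ symmetric. For $I\subset\{1,\dots,m\}$, let $\Eb_If$ be obtained by integrating out the arguments outside $I$. Hoeffding's decomposition reads
\[
R_nf=\sum_{k=2}^m\binom mkU_nf_k,\qquad f_k=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,\Eb_If,
\]
and $f_k$ has mean zero in each of its $k$ arguments. Given the other copies of the sample, $U_n^*f_k$ is therefore a sum of independent centred variables in each copy. We may thus insert Rademacher signs in each copy in turn, at the cost of a factor $2$ each time. By (F2), and by (F3) applied conditionally on the data,
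\[
|U_nf_k|_q\le Cq^{k/2}(n)_k^{-1/2}\,|U_n^*(f_k^2)|_{q/2}^{1/2}.
\]
By Jensen's inequality, $f_k^2\le2^k\sum_I\Eb_I(f^2)$. The decoupled average of $\Eb_I(f^2)$ is the conditional expectation of $U_n^*(f^2)$ given the copies indexed by $I$. Hence
\[
|U_n^*(f_k^2)|_{q/2}\le4^k|U_n^*(f^2)|_{q/2}\le C|U_n(f^2)|_{q/2},
\]
using (F2) again. Finally, $q^{k/2}(n)_k^{-1/2}\le C(q/n)^{k/2}\le Cq/n$ for $k\ge2$.
\end{proof}

\begin{lemma}\label{lem:entry}
For both measures, both estimators and $2\le q\le n$,
\[
|\wH_{jl}-H_{jl}|_q\le C\Big(\sqrt{qH_{jl}/n}+q/n\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{uv}) it suffices to treat $\wH^u$. Let $f=\psi_j\psi_l$. For $r\le4$, integrating out the pair in (\ref{gamma}) that does not contain $z_r$ gives $|\Eb[f\mid Z_r]|\le\Eb\|\Sigma_{jl}\|\le\sqrt{H_{jl}}$. For PC, $\Eb[f\mid Z_5]=\|\Sigma_{jl}\|^2$ lies in $[0,1]$ and has mean $H_{jl}$. So $\Eb(f^{[1]})^2\le CH_{jl}$ in both cases. Since $|f|\le1$, the result follows from (\ref{hoef}), (F1) and Lemma \ref{lem:rem}.
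\end{proof}

The next lemma is the main estimate. For HSIC, neither $p$ nor $s$ appears in its bound.

\begin{lemma}\label{lem:score}
Fix $\beta\in\Rb^{p+1}$ with $\|\beta\|_2\le1$ and $\|\beta\|_1\le\sqrt s$, and let $\xi=(\wH^u-H)\beta$. There is a non-random $\sigma\in\Rb_+^{p+1}$ with $\|\sigma\|_4\le C$ such that, for $0\le j\le p$ and $2\le q\le n/\sqrt s$,
\[
|\xi_j|_q\le\begin{cases}\sigma_j\sqrt{q/n}+Cq/n&\text{for HSIC},\\ s^{1/4}\sigma_j\sqrt{q/n}+C\sqrt s\,q/n&\text{for PC}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $w=H|\beta|$. Then $\|w\|_2\le M$ and, by the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\sum_l|\beta_l|\sqrt{H_{jl}}\le s^{1/4}\sqrt{w_j}.
\end{equation}
For PC, the claim follows from Lemma \ref{lem:entry}, Minkowski's inequality and (\ref{cs}), with $\sigma_j=C\sqrt{w_j}$.

Consider HSIC. Put $\psi_\beta=\sum_l\beta_l\psi_l$, so that $\xi_j=U_n(\psi_j\psi_\beta)-\Eb\psi_j\psi_\beta$.

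\emph{The linear term.} Let $\bar\phi_j=\phi_j-\Eb\phi_j(Z)$, so that $\|\bar\phi_j\|^2\le2$. Define
\[
\bar k_j(z,z')=\langle\bar\phi_j(z),\bar\phi_j(z')\rangle,\qquad\bar k_\beta=\sum_l\beta_l\bar k_l,\qquad\gamma_j(z)=\Eb\big[\bar k_j(z,Z)\,\bar k_\beta(z,Z)\big].
\]
The Gram matrix of $\bar k_0,\dots,\bar k_p$ in $L^2(P\otimes P)$ is $H$. Moreover,
\[
\gamma_j(z)=\sum_l\beta_l\langle\bar\phi_j(z)\otimes\bar\phi_l(z),\Sigma_{jl}\rangle,\qquad
\Eb\,\Gamma_{jl}(z,Z)=\tfrac12\big(\bar\phi_j(z)\otimes\bar\phi_l(z)+\Sigma_{jl}\big).
\]
So (\ref{gamma}) gives $(\psi_j\psi_\beta)^{[1]}=2(\gamma_j-\Eb\gamma_j)$, and (\ref{cs}) gives $|\gamma_j|\le2s^{1/4}\sqrt{w_j}$.

To bound the variances, write $\gamma_j(z)=\langle\bar\phi_j(z),\Eb[\bar\phi_j(Z)\bar k_\beta(z,Z)]\rangle$. Then
\[
\gamma_j(z)^2\le2\big\|\Eb[\bar\phi_j(Z)\bar k_\beta(z,Z)]\big\|^2=2\,\Eb\big[\bar k_j(Z_1,Z_2)\,\bar k_\beta(z,Z_1)\,\bar k_\beta(z,Z_2)\big].
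\]
Integrating in $z$ gives $\Eb\gamma_j^2\le2\langle\bar k_j,\Lambda\rangle_{L^2(P\otimes P)}$, where $\Lambda(z_1,z_2)=\Eb[\bar k_\beta(Z,z_1)\bar k_\beta(Z,z_2)]$. The function $\Lambda$ does not depend on $j$. By the Cauchy-Schwarz inequality, $\|\Lambda\|_{L^2}\le\|\bar k_\beta\|_{L^2}^2=\beta^\top H\beta\le M$. Bessel's inequality for a family with Gram matrix $H$ now yields
\begin{equation}\label{bessel}
\sum_j(\Eb\gamma_j^2)^2\le4\sum_j\langle\bar k_j,\Lambda\rangle^2\le4\|H\|_{\rm op}\|\Lambda\|_{L^2}^2\le4M^3 .
\end{equation}
Since $q\sqrt s\le n$, we have $q\sup|\gamma_j|/n\le2\sqrt{qw_j/n}$. By (F1), the linear term of $\xi_j$ in (\ref{hoef}) has $L^q$ norm at most $\sigma_j\sqrt{q/n}$, where $\sigma_j^2=C(\Eb\gamma_j^2+w_j)$. By (\ref{bessel}) and $\|w\|_2\le M$, we have $\|\sigma\|_4\le C$.

\emph{The remainder.} We use a self-bounding argument in the manner of \cite{rud}. Let $Q=|U_n(\psi_\beta^2)|_q$, which is finite. Since $|\psi_j|\le1$, Lemma \ref{lem:rem} gives
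\begin{equation}\label{self}
|\xi_j|_q\le\sigma_j\sqrt{q/n}+C(q/n)\sqrt Q .
\end{equation}
Now $U_n(\psi_\beta^2)=\beta^\top H\beta+\sum_j\beta_j\xi_j$. Two applications of the Cauchy-Schwarz inequality give $\sum_j|\beta_j|\sigma_j\le\|\beta\|_1^{1/2}\|\beta\|_2^{1/2}\|\sigma\|_4\le Cs^{1/4}$. Hence
\[
Q\le M+C\sqrt{q\sqrt s/n}+C(q\sqrt s/n)\sqrt Q\le C+C\sqrt Q .
\]
Thus $Q\le C$, and (\ref{self}) is the claim.
\end{proof}

For $u\in\Rb^p$, the error in the unnormalized gradient is
\[
\xi(u)=(\wH_{XX}-H_{XX})u-(\wH_{XY}-H_{XY}).
\]

\begin{lemma}\label{lem:thr}
There is a constant $C_1$ such that the following holds for both measures and both estimators, whenever $n\ge2\sqrt s\,\ell$. Put $\tau=C_1r_n/\sqrt s$ and $N(u)^2=\sum_{j=1}^p(|\xi_j(u)|-\tau)_+^2$. Then, for every fixed $u\in\Cc$,
\[
\Eb N(u)^2\le2C_1^2r_n^2,\qquad\Eb\|\xi(u)_{\Sc}\|_2^2\le C(r_n^\circ)^2 .
\]
\end{lemma}

\begin{proof}
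Write $\xi=\xi(u)$, and apply Lemma \ref{lem:score} to $\beta=\frac{\sqrt h}2(-1,u)$. For V-statistics, (\ref{uv}) changes each $\xi_j$ by at most $C\sqrt s/n$. In all cases we obtain, for $2\le q\le2\ell$,
\[
|\xi_j|_q\le x_j\sqrt q+b_q,\qquad\text{with}\quad\|x\|_4\le Cr_n^\circ s^{-1/4},\quad b_q\le Cr_n/\sqrt s,\quad b_2\le Cr_n^\circ/\sqrt s .
\]
The second claim follows by taking $q=2$, because $\sum_{j\in\Sc}x_j^2\le\sqrt s\|x\|_4^2$.

For $C_1$ large enough, the same display gives
\[
|\xi_j|_q\le\frac{\tau}{2e}\big(y_j\sqrt q+1\big)\quad(2\le q\le2\ell),\qquad\text{with}\quad y_j\ge0,\quad\sum_jy_j^4\le s .
\]
If $y_j^2\le1/2$, take $q=\min\{2\ell,y_j^{-2}\}\ge2$, so that $|\xi_j|_q\le\tau/e$. Using $e^{-x}\le x^{-2}$,
\[
\Eb(|\xi_j|-\tau)_+^2\le\tau^{2-q}\,\Eb|\xi_j|^q\le\tau^2e^{-q}\le\tau^2(e^{-2\ell}+y_j^4).
\]
If $y_j^2>1/2$, take $q=2$, which gives $\Eb\xi_j^2\le2\tau^2y_j^2/e^2\le\tau^2y_j^4$. Summing over $j$ and using $pe^{-2\ell}\le s$, we get $\Eb N(u)^2\le2s\tau^2$.
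\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Step 1: the event.} Put $q=2t\log(ep)$, $\epsilon^2=q/n$ and $\xi=\xi(\vartheta)$. By assumption, $t^2s\epsilon^2\le2c_0$. For $c_0$ small, $q\le n$ and $2\sqrt s\,\ell\le n$. Define
\begin{equation}\label{W}
W^2=\sum_{j=1}^p\vartheta_j^2\big(|\wH_{jj}-H_{jj}|+|\wH_{00}-H_{00}|\big)^2 .
\end{equation}
By Lemmas \ref{lem:pop} and \ref{lem:entry}, $\Eb W^2\le C/n$. Let $\Ec$ be the event on which, for both estimators, each with its own rate,
\begin{gather}
|\wH_{jl}-H_{jl}|\le C\big(\epsilon\sqrt{H_{jl}}+\epsilon^2\big)\quad\text{for all }0\le j,l\le p,\label{E1}\\
N(\vartheta)\le tr_n,\qquad\|\xi_{\Sc}\|_2\le tr_n^\circ,\qquad W\le t/\sqrt n .\label{E2}
\end{gather}
By Lemma \ref{lem:entry} and Markov's inequality, (\ref{E1}) fails for a given estimator with probability at most $(p+1)^2e^{-q}\le e^{2-2t}\le t^{-2}$. Lemma \ref{lem:thr} and Markov's inequality control (\ref{E2}). So $\Pb(\Ec)\ge1-C/t^2$. From now on we work on $\Ec$, where $h/2\le d_j^2\le1$ if $c_0$ is small.

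\emph{Step 2: normalization.} Put $\tth_j=\vartheta_jd_j/d_0$. This vector is non-negative and has support $\Sc$. Since $(x,y)\mapsto\sqrt{x/y}$ is Lipschitz on $[h/2,1]^2$,
\begin{equation}\label{tilde}
\|\tth-\theta_0\|_2\le CW\le Ct/\sqrt n\le Ctr_n^\circ .
\end{equation}
A direct computation shows that $G=\nabla\Lb_n(\tth)$ has entries
\begin{equation}\label{grad}
G_j=(g_j+\xi_j)/(d_jd_0).
\end{equation}

\emph{Step 3: curvature.} For $w\in\Rb^p$, the Cauchy-Schwarz inequality gives
\[
\sum_{j,l}|w_j||w_l|\sqrt{H_{jl}}\le\|w\|_1\big(|w|^\top H_{XX}|w|\big)^{1/2}\le\sqrt{\overline\mu}\,\|w\|_1\|w\|_2 .
\]
Hence (\ref{E1}) implies
\begin{equation}\label{quad}
|w^\top(\wH_{XX}-H_{XX})w|\le C\epsilon\|w\|_1\|w\|_2+C\epsilon^2\|w\|_1^2\le\tfrac12h\underline\mu\|w\|_2^2+C\epsilon^2\|w\|_1^2 .
\end{equation}
Taking $w_j=v_j/d_j$ and $\kappa=h\underline\mu/4$, we obtain for all $v\in\Rb^p$
\begin{equation}\label{re}
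\tfrac12v^\top\wD_{XX}v\ge\kappa\|v\|_2^2-C_2\epsilon^2\|v\|_1^2 .
\end{equation}

\emph{Step 4: the basic inequality.} Let $\theta\in\Rb^p_+$ and $v=\theta-\tth$. By Lemma \ref{lem:pop}, $g_jv_j\ge0$ for every $j$. As $|\xi_j|\le\tau+(|\xi_j|-\tau)_+$, (\ref{grad}) and (\ref{E2}) give
\[
G^\top v\ge-C\tau\|v\|_1-Ctr_n\|v\|_2 .
\]
Let $c_1=\frac12\min\{1,\kappa\alpha\}$. Using (\ref{pen}) for $x\le\alpha\lambda$ and the quadratic term for $x>\alpha\lambda$, we see that $\pp(\lambda,x)+\kappa x^2/2\ge c_1\lambda x$ for all $x\ge0$. We apply this outside $\Sc$, and the Lipschitz property on $\Sc$:
\[
\sum_j\big(\pp(\lambda,\theta_j)-\pp(\lambda,\tth_j)\big)\ge c_1\lambda\|v\|_1-2\sqrt s\,\lambda\|v\|_2-\tfrac\kappa2\|v\|_2^2 .
\]
For $C_0$ large, $C\tau\le c_1\lambda/2$ and $r_n\le\sqrt s\,\lambda$. Adding (\ref{re}) to the last two displays yields
\begin{equation}\label{basic}
F(\theta)-F(\tth)\ge\tfrac\kappa2\|v\|_2^2-Ct\sqrt s\,\lambda\|v\|_2+\tfrac12c_1\lambda\|v\|_1-C_2\epsilon^2\|v\|_1^2 .
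\end{equation}

\emph{Step 5: localization.} Let $R=c_1\lambda/(4C_2\epsilon^2)$. If $\|v\|_1\le R$ and $F(\theta)\le F(\tth)$, then (\ref{basic}) gives $\frac\kappa2\|v\|_2^2+\frac14c_1\lambda\|v\|_1\le Ct\sqrt s\,\lambda\|v\|_2$. Therefore
\begin{equation}\label{loc}
\|v\|_2\le Ct\sqrt s\,\lambda,\qquad\|v\|_1\le Ct^2s\lambda<R,
\end{equation}
where the last inequality holds for $c_0$ small, because $t^2s\epsilon^2\le2c_0$. A minimizer of $F$ over the compact set $\{\theta\in\Rb_+^p:\|\theta-\tth\|_1\le R\}$ satisfies (\ref{loc}). It is thus a local minimizer over $\Rb^p_+$, and (\ref{tilde}) gives the stated bound.

For the LASSO, $F$ is convex. If a global minimizer had $\|v\|_1>R$, the segment joining it to $\tth$ would contain a point with $\|v\|_1=R$ and $F(\theta)\le F(\tth)$, contradicting (\ref{loc}). So (\ref{loc}) holds for every global minimizer.

Finally, let a global minimizer have at most $c_0n/(t\log(ep))$ non-zero entries. Then $\epsilon^2\|v\|_1^2\le(s\epsilon^2+2c_0)\|v\|_2^2\le4c_0\|v\|_2^2$. For $c_0$ small, (\ref{basic}) again gives $\|v\|_2\le Ct\sqrt s\,\lambda$. \qed

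\subsection{Proof of Theorem \ref{thm:support}}

We work on $\Ec$. For $c_0$ small, (\ref{re}) gives $v^\top\wD_{XX}v\ge\kappa\|v\|_2^2$ whenever $v$ vanishes outside $\Sc$. So $\wt^{\,\rm or}$ exists and is unique. Put $v=\wt^{\,\rm or}-\tth$. The normal equations give $v^\top\wD_{XX}v=-G_{\Sc}^\top v_{\Sc}$, and $\|G_{\Sc}\|_2\le Ctr_n^\circ$ by (\ref{grad}) and (\ref{E2}). Hence
\[
\|v\|_2\le Ctr_n^\circ,\qquad v^\top\wD_{XX}v\le C(tr_n^\circ)^2 .
\]
By (\ref{tilde}), $\|\wt^{\,\rm or}-\theta_0\|_2\le Ctr_n^\circ$, which is less than $\lambda$ for $C_0$ large. Thus $\wt^{\,\rm or}_j>a\lambda$ for all $j\in\Sc$.

Let $j\notin\Sc$. The matrix $\wD_{XX}$ is positive semidefinite with unit diagonal, so $|(\wD_{XX}v)_j|\le(v^\top\wD_{XX}v)^{1/2}$. Also $g_j\ge0$ and $|\xi_j|\le\tau+N(\vartheta)\le Ctr_n$. For $C_0$ large,
\[
\partial_j\Lb_n(\wt^{\,\rm or})=G_j+(\wD_{XX}v)_j\ge-Ctr_n\ge-\lambda/4 .
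\]
For $j\in\Sc$, this derivative vanishes and the penalty is locally constant. By (\ref{pen}), every $\theta\in\Rb_+^p$ close enough to $\wt^{\,\rm or}$ satisfies
\[
F(\theta)-F(\wt^{\,\rm or})\ge\frac\lambda4\sum_{j\notin\Sc}\theta_j+\frac12(\theta-\wt^{\,\rm or})^\top\wD_{XX}(\theta-\wt^{\,\rm or}).
\]
The right-hand side is positive unless $\theta=\wt^{\,\rm or}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bound.} Fix $k<T$ and write $u=u^{(k+1)}$. Let $\xi=\xi(u)$ and $N=N(u)$ be computed on batch $k$, for which $\tau=\lambda_k$. Put $x=u-\eta(H_{XX}u-H_{XY})$ and $x^*=\vartheta-\eta g$. Then $u^{(k)}=\Pi[(x-\eta\xi-\eta\lambda_k\mathbf1)_+]$. By Lemma \ref{lem:pop},
\[
\|x-x^*\|_2=\|(I-\eta H_{XX})(u-\vartheta)\|_2\le\omega^2\|u-\vartheta\|_2 .
\]
The same lemma shows that $x_j^*=\vartheta_j$ on $\Sc$, and $x^*_j\le0=\vartheta_j$ outside $\Sc$. So
\[
\big|(x_j^*-\eta\xi_j-\eta\lambda_k)_+-\vartheta_j\big|\le\eta(|\xi_j|-\lambda_k)_++2\eta\lambda_k\mathbf1\{j\in\Sc\}.
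\]
The positive part and $\Pi$ are $1$-Lipschitz, and $\Pi\vartheta=\vartheta$. Therefore
\[
\|u^{(k)}-\vartheta\|_2\le\omega^2\|u-\vartheta\|_2+\eta\big(N+2\sqrt s\,\lambda_k\big).
\]
The vector $u$ lies in $\Cc$ and is independent of batch $k$, and $n_k\ge4\sqrt s\,\ell\ge4$. So Lemma \ref{lem:thr} applies conditionally on $u$. Moreover, $\rho_{n_k}\le(n/n_k)\rho_n\le C\omega^{-k}\rho_n$. With $\Delta_k=(\Eb\|u^{(k)}-\vartheta\|_2^2)^{1/2}$, we get $\Delta_k\le\omega^2\Delta_{k+1}+C\omega^{-k}\rho_n$, and hence
\[
\Delta_0\le\omega^{2T}h^{-1/2}+C\rho_n\sum_{k\ge0}\omega^k .
\]
The definition of $T$ gives $(1-\omega)\omega^Tn\le5\sqrt s\,\ell$, also when $T=0$. Thus $\omega^{2T}\le\omega^T\le C\rho_n$ and $\Delta_0\le C\rho_n$.

Truncation at $h$ can only bring $\wH^u_{jj}$ closer to $H_{jj}$. So $\|\wt^{\,\rm b}-\theta_0\|_2\le h^{-1/2}\|u^{(0)}-\vartheta\|_2+CW$, with $W$ as in (\ref{W}) for $\wH^u$. Since $\Eb W^2\le C/n\le C\rho_n^2$, the risk is at most $C\rho_n^2$. It is also at most $C$, because $\|\wt^{\,\rm b}\|_2\le1/h$ and $\|\theta_0\|_2\le1$.

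\medskip
\emph{Lower bound, step 1: a family of laws.} Fix $\zeta\in(0,1/4]$ with $\zeta^2<\min\{1-\underline\mu,\overline\mu-1\}$. Call $\nu\in\Rb^p_+$ admissible if it has at most $s$ non-zero entries and if $J=(\nu_j^2)_{1\le j\le p}$ satisfies $\|J\|_2\le\zeta$. Let $\varepsilon_0,\dots,\varepsilon_p$ be independent signs with $\Eb\varepsilon_0=0$ and $\Eb\varepsilon_j=\nu_j$ for $j\ge1$. Put $B_0=\varepsilon_0$ and $B_j=\varepsilon_0\varepsilon_j$. Let $P_\nu$ be the law under which $X_j$ equals $x_j^+$ or $x_j^-$ according to the sign $B_j$.

Each $B_j$ is symmetric, so $\bar\phi_j=B_je_j$, where $e_j$ is half the difference of the feature vectors of $x_j^+$ and $x_j^-$. By Assumption \ref{as:two}, $\|e_j\|^2\ge\sqrt h$. Since $H_{jl}=\|e_j\|^2\|e_l\|^2(\Eb B_jB_l)^2$, Assumption \ref{as:norm} holds and
\[
D_{XY}=J,\qquad D_{XX}=I+JJ^\top-\mathrm{diag}(J_j^2).
\]
Thus $\|D_{XX}-I\|_{\rm op}\le\zeta^2$, which gives Assumption \ref{as:eig}. By substitution, the equation $D_{XX}\theta=J$ is solved by
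\begin{equation}\label{explicit}
\theta_j(\nu)=\frac{J_j/(1-J_j^2)}{1+\sum_lJ_l^2/(1-J_l^2)} .
\end{equation}
This vector is non-negative and has the same support as $\nu$. So it equals $\theta_0$, and $P_\nu\in\mathcal P$.

Let $\nu,\nu'$ be admissible, and mark with a prime the quantities attached to $\nu'$. Then
\[
J-J'=D_{XX}\big(\theta(\nu)-\theta(\nu')\big)+(D_{XX}-D'_{XX})\,\theta(\nu').
\]
Here $\|D_{XX}\|_{\rm op}\le2$, $\|\theta(\nu')\|_2\le1$, and $\|D_{XX}-D_{XX}'\|_F\le\|JJ^\top-J'J'^\top\|_F\le2\zeta\|J-J'\|_2$. It follows that
\begin{equation}\label{sep}
\|\theta(\nu)-\theta(\nu')\|_2\ge\tfrac14\|J-J'\|_2 .
\end{equation}
Observing $Z$ is equivalent to observing $(\varepsilon_0,\dots,\varepsilon_p)$. Bounding the Kullback-Leibler divergence of each sign by its $\chi^2$ divergence, we get
\begin{equation}\label{kl}
\mathrm{KL}(P_\nu^{\otimes n},P_{\nu'}^{\otimes n})\le n\sum_j\frac{(\nu_j-\nu_j')^2}{1-J_j'}\le2n\|\nu-\nu'\|_2^2 .
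\end{equation}

\emph{Step 2: reduction to testing.} For an integer $b\ge2$, a Hamming ball of radius $s/8$ in $\{1,\dots,b\}^s$ has at most $b^{s/8}\sum_{i\le s/8}\binom si\le b^{s/8}2^{0.55s}\le b^{3s/4}$ points. A maximal set $\Omega_b$ of words at mutual distance greater than $s/8$ therefore has at least $b^{s/4}>1$ elements.

We use Birg\'e's inequality \cite[Corollary 2.18]{massart}. For laws $Q_0,\dots,Q_L$ with $L\ge1$, and disjoint events $A_0,\dots,A_L$, it gives
\[
\min_iQ_i(A_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(Q_i,Q_0)}{\log(L+1)}\Big\}.
\]
Suppose that admissible vectors are indexed by $\Omega_b$, that their divergences (\ref{kl}) are at most $(s/8)\log b$, and that $\|J-J'\|_2\ge\delta$ for distinct words. By (\ref{sep}), the events $\{\|\wt-\theta(\nu)\|_2<\delta/8\}$ are disjoint. So under one of these laws the error is at least $\delta/8$, with probability at least $1/(2e+1)>1/7$.

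\emph{Step 3: the first term.} Take $b=2$, $x=\frac12\zeta^{1/2}s^{-1/4}$ and $y=\min\{x,1/(5\sqrt n)\}$. For $w\in\Omega_2$, put $\nu_j=x+y\mathbf1\{w_j=2\}$ for $j\le s$, and $\nu_j=0$ for $j>s$. These vectors are admissible, since $\|J\|_2\le4x^2\sqrt s=\zeta$. The divergences are at most $2nsy^2\le2s/25\le(s/8)\log2$. We may take
\[
\delta=2xy\sqrt{s/8}\ge c\min\{1,s^{1/4}/\sqrt n\}.
\]

\emph{Step 4: the second term.} If $p<2s$, then $\ell\le2$, so $\min\{1,\sqrt s\,\ell/n\}\le2\min\{1,s^{1/4}/\sqrt n\}$ and Step 3 suffices. Otherwise, let $b=\lfloor p/s\rfloor\ge2$, so that $\ell\le4\log b$. Choose $s$ disjoint blocks of $b$ coordinates, and let $x>0$ satisfy $x^2=\min\{\zeta/\sqrt s,\log(b)/(32n)\}$. For $w\in\Omega_b$, let $\nu$ equal $x$ at position $w_i$ of block $i$, and $0$ elsewhere. These vectors are admissible, and the divergences are at most $4nsx^2\le(s/8)\log b$. We may take
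\[
\delta=x^2\sqrt{s/4}\ge c\min\{1,\sqrt s\,\ell/n\}.
\]
The larger of the two values of $\delta$ is at least $c\min\{1,\rho_n\}$. \qed

\subsection{Proof of Proposition \ref{prop:bias}}

We work on $\Ec$, which depends neither on the penalty nor on $\lambda$. The quantities $d_j$, $\wD$, $\tth$ and $G$ refer to $\wH^v$. We write $\xi^v$ and $\xi^u$ for the two versions of $\xi(\vartheta)$.

Let $\wt$ be a local minimizer. As the penalty is non-decreasing, $\partial_j\Lb_n(\wt)\le0$ whenever $\wt_j>0$. Let $\theta'$ agree with $\wt$ on $\Sc$ and vanish elsewhere. By (\ref{gamma}) under the empirical law, $\wD$ has non-negative entries, so $\partial_j\Lb_n(\theta')\le\partial_j\Lb_n(\wt)$. With $v=\theta'-\tth$, this gives
\[
0\ge\theta'^\top\nabla\Lb_n(\theta')=(\tth+v)^\top(G+\wD_{XX}v)\ge\tth^\top G+v^\top(2G+\wD_{XY}).
\]
By (\ref{grad}) and (\ref{E2}), $\tth^\top G=\vartheta^\top\xi^v/d_0^2$ and $\|G_{\Sc}\|_2\le Ctr_n^\circ\le C$. By (\ref{E1}), $\wD_{j0}\le C(H_{j0}+\epsilon^2)$, so $\|(\wD_{XY})_{\Sc}\|_2\le C(M+\sqrt s\,\epsilon^2)\le C$. Since $v$ vanishes outside $\Sc$,
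\begin{equation}\label{b1}
\vartheta^\top\xi^v\le C\|v\|_2 .
\end{equation}

We now bound the left-hand side from below. The quantity $\vartheta^\top\wH^v_{XX}\vartheta$ is the average of $(\sum_j\vartheta_j\psi_j)^2$ over all $4$-tuples. We keep the tuples of distinct indices, and those of the form $(i,i',i,i'')$ with $i,i',i''$ distinct. Let $\widehat\Sigma_{jj}$ be the covariance of $\phi_j$ under the empirical law. Centring $\phi_j$ at its empirical mean shows that the average of $\psi_j$ over the tuples of the second kind is
\[
\frac{n}{2(n-1)}\,\mathrm{tr}\,\widehat\Sigma_{jj}\ge\tfrac12\|\widehat\Sigma_{jj}\|=\tfrac12d_j .
\]
By Jensen's inequality,
\[
\vartheta^\top\wH^v_{XX}\vartheta\ge\Big(1-\frac6n\Big)\vartheta^\top\wH^u_{XX}\vartheta+\frac{(n)_3}{4n^4}\Big(\sum_j\vartheta_jd_j\Big)^2 .
\]
By (\ref{quad}), $\vartheta^\top\wH^u_{XX}\vartheta\le C$. Also $\sum_j\vartheta_jd_j\ge c\|\theta_0\|_1$. Using (\ref{uv}) for the column $XY$, then (\ref{E2}) and $\sqrt s\le n$, we obtain
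\[
\vartheta^\top\xi^v\ge\vartheta^\top\xi^u+c\,\frac{\|\theta_0\|_1^2}n-C\frac{\sqrt s}n\ge c\,\frac{\|\theta_0\|_1^2}n-Ct\,\frac{s^{1/4}}{\sqrt n}.
\]
The first claim follows from (\ref{b1}), because $\|\wt-\theta_0\|_2\ge\|\theta'-\theta_0\|_2\ge\|v\|_2-Ct/\sqrt n$ by (\ref{tilde}).

For the second claim, take $P_\nu$ with $J_j=\zeta/\sqrt s$ for $j\le s$ and $J_j=0$ otherwise. By (\ref{explicit}), $\theta_{0j}\ge J_j/2$, so $\|\theta_0\|_1\ge\zeta\sqrt s/2$. \qed

\end{document}
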